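# The cost of pathological sampling in sample-based experiment design with generalized filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable continuous-time linear system with $n$ states and $m$ inputs, online experiment design can produce data of full rank from $n+m$ filtered samples, provided that the sampling period is non-pathological. This paper determines how many filtered samples are needed without that proviso. We consider noise-free data, piecewise constant inputs, and deterministic designs that choose the input and the filter functions using only the state at the sampling instants. To guarantee full rank for every controllable system and initial state, exactly $n+m+2(m-1)\lfloor n/2\rfloor$ filtered samples are needed. If sampling destroys at most $d$ dimensions of controllability, with $1\le d<m$ and $n\ge d(m+1)+2$, the exact number is $n+m-d+m\sum_{j=1}^d\lfloor d/j\rfloor$. If the frequencies of the system lie below $K$ times the Nyquist frequency, for an integer $K\le m$, the number is $\gamma\cdot(n+m)$ up to an error bounded independently of $n$, with an explicit $\gamma\in(K/2,K]$. The lower bounds hold for arbitrary filter functions and experiments of any length.

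## 1 Introduction

Data-driven methods require data of sufficient rank, and experiment design asks how to obtain such data economically. In discrete time, the cost is well understood. Persistently exciting inputs work for all controllable systems [2], and no other predetermined inputs do [3]. They require $n+m+nm$ input-state samples, whereas inputs chosen online require only $n+m$ [4]. Shortest input-output experiments are also known [5].

Wang, Baldi and van Waarde [1] brought the online method to continuous time. They choose a piecewise constant input from the sampled state, and integrate the trajectory against $n+m$ filter functions, so that no derivative has to be measured. Like other results for piecewise constant inputs [6,7], theirs assumes a non-pathological sampling period, which ensures that sampling preserves controllability [8]. The assumption holds generically, but it concerns the eigenvalues of the unknown system. Work on system aliasing [9] studies when samples determine a continuous-time model, but does not count filtered data.

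Since filters see the trajectory between the sampling instants, one may hope that better filters would make the assumption unnecessary. We therefore ask two questions:

1. How many filtered samples are needed if the assumption is dropped?
2. How does this number grow as the assumption is gradually relaxed?

We answer them for deterministic designs that, as in [1], observe only the sampled state when making their choices. The experiment may have any length, and the filters may also depend on the samples. The goal is a worst-case guarantee of full rank with noise-free data.

Without prior knowledge, the minimum is $m(n+1)$ for even $n$ and $mn+1$ for odd $n$ (see Theorem 1). Hence the count $n+m$ survives only if $m=1$ or $n=1$. If at most $d\ge1$ dimensions of controllability are lost, $m\ge2$ and $n\ge d(m+1)+2$, then the excess over $n+m$ is $md\ln\min\{m,d\}+O(md)$, and we find it exactly for $d<m$ (see Theorem 2). Under a bandwidth bound of at most $m$ times the Nyquist frequency, we find the exact growth rate in $n$ (see Theorem 3). This rate jumps from $1$ to $2m/(m+1)$ as soon as the bound exceeds the Nyquist frequency. The lower bounds apply in particular to filters fixed in advance. The designs that attain them choose their filters from the samples.

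Several tools come from earlier work. Our designs combine the relation between sampled and filtered data in [1] with spline modulating functions [10]. They select samples along a hyperbolic cross, by the staircase argument used for universal interpolation in [11]. In that setting the cross is minimal among degree-reducing monomial spaces, but not among all spaces [11, Remark 2]. Here, in the exact range of Theorem 2, it is optimal among all filters. To prove this, we combine Flanders' theorem [12] with a shortening argument in the spirit of the Singleton bound [13]. The idea of building a controllable counterexample from a kernel vector appears, in discrete time, in [3].

Section 2 recalls generalized filtering, and Section 3 states the problems. Section 4 constructs the designs. Section 5 proves the lower bounds and the main theorems. Section 6 gives an example, and Section 7 concludes.

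*Notation:* The imaginary unit is $i$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. We write $(x,u)$ for the column vector obtained by stacking $x$ and $u$. A subset of $\mathbb C$ is *symmetric* if it is closed under conjugation.

## 2 Generalized filtering and filtered data

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $(A,B)$ is unknown but controllable. Given a sampling period $T>0$, the input takes a constant value $\mu_k$ on $[kT,(k+1)T)$. The *samples* $\chi_k:=x(kT)$ satisfy
$$\chi_{k+1}=A_T\chi_k+B_T\mu_k,\qquad A_T:=e^{AT},\quad B_T:=\int_0^Te^{At}B\,dt.$$

Following [1], a *filter function* is a piecewise continuously differentiable function $g_\ell:[0,NT)\to\mathbb R$ with finite one-sided limits. It produces the *filtered sample*
$$x^{\rm f}_\ell:=\int_0^{NT}g_\ell x\,dt,\qquad u^{\rm f}_\ell:=\int_0^{NT}g_\ell u\,dt,\qquad x^{\rm df}_\ell:=\int_0^{NT}g_\ell\dot x\,dt.$$
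The last vector can be computed from $x$ by integration by parts. Since $x^{\rm df}_\ell=Ax^{\rm f}_\ell+Bu^{\rm f}_\ell$, the pair $(A,B)$ can be recovered from $M$ filtered samples whenever
$$\operatorname{rank}\begin{bmatrix}x_1^{\rm f}&\cdots&x_M^{\rm f}\\u_1^{\rm f}&\cdots&u_M^{\rm f}\end{bmatrix}=n+m.\tag{2}$$

The period $T$ is *non-pathological* if no two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/T$. This is Assumption 1 of [1]. By [8, Theorem 3.2.1], it implies that the *defect*
$$\delta:=n-\operatorname{rank}\begin{bmatrix}B_T&A_TB_T&\cdots&A_T^{n-1}B_T\end{bmatrix}$$
is zero.

## 3 Problem formulation

Fix $n$, $m$ and $T$. A *sample-based design with $M$ filters* is a deterministic rule of the following form. At time $kT$, it uses $\chi_0,\dots,\chi_k$ either to choose $\mu_k$ or to stop with $N=k$. On stopping, it uses $\chi_0,\dots,\chi_N$ to choose filter functions $g_1,\dots,g_M$. The method of [1] is a special case, with $N=n+m$ and predetermined filters.

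A design is *informative* for a class $\Sigma$ of systems if it stops and achieves (2) for every $(A,B)\in\Sigma$ and every $x_0$. Let $M^*(\Sigma)$ be the least $M$ for which such a design exists. For nonempty $\Sigma$, clearly $M^*(\Sigma)\ge n+m$.

**Problem 1.** Determine $M^*(\Sigma_{\rm all})$, where $\Sigma_{\rm all}$ is the class of all controllable pairs.

**Problem 2.** Determine $M^*(\Sigma_d)$ and $M^*(\Sigma^\Omega)$. Here $\Sigma_d$ consists of the controllable pairs with $\delta\le d$, and $\Sigma^\Omega$, for $\Omega>0$, consists of those whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\Omega$.

The answers to Problem 2 involve the quantities
$$F(d):=n+m-d+m\sum_{j=1}^{m-1}\Big\lfloor\frac dj\Big\rfloor,\tag{3}$$
$$\gamma_{m,K}:=\max_{a\in\{0,\dots,K-1\}}\ \frac{m}{m+a}\Big(1+\sum_{j=1}^{K-1}\min\Big\{1,\frac aj\Big\}\Big).\tag{4}$$
For $K\le m$, the choice $a=K-1$ gives $\gamma_{m,K}\ge mK/(m+K-1)>K/2$. Also, $1\le\gamma_{m,K}\le K$.

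All three classes are invariant under changes of state coordinates. Rescaling time replaces $(A,B,\Omega)$ by $(TA,TB,T\Omega)$, so we take $T=1$ in all lemmas and proofs.

## 4 Experiment design under pathological sampling

### 4.1 Relation between sampled and filtered data

Let $\nu:=n+m$, $w:=(x,u)$, $w_k:=(\chi_k,\mu_k)$ and $b_p:=(0,e_p)\in\mathbb R^\nu$. Define
$$\mathcal A:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad E:=e^{\mathcal A}=\begin{bmatrix}A_T&B_T\\0&I\end{bmatrix}.$$
For $\tau\in[0,1)$, we have
$$w(k+\tau)=e^{\mathcal A\tau}w_k,\qquad w_{k+1}=Ew_k+(0,\mu_{k+1}-\mu_k).\tag{5}$$
Since $\mathcal A^jb_p=(A^{j-1}Be_p,0)$ for $j\ge1$, controllability gives
$$\operatorname{span}\{\mathcal A^jb_p:0\le j\le n,\ 1\le p\le m\}=\mathbb R^\nu.\tag{6}$$
Since $E^k(E-I)b_p=(A_T^kB_Te_p,0)$, the subspace
$$\mathcal V:=\operatorname{span}\{E^kb_p:k\ge0,\ 1\le p\le m\}$$
has dimension $\nu-\delta$.

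All our designs use the same input. Let $N_0:=(m+1)\nu$ and $N:=2N_0$. The input starts at $\mu_0=0$, increases by $e_p$ at the times $p\nu$ and $N_0+p\nu$ for $p=1,\dots,m$, and is otherwise constant.

**Lemma 1.** *For this input, the samples $\chi_0,\dots,\chi_{N_0}$ determine all vectors $E^kb_p$. Given any finite list of triples $(j,k,p)$, one can also construct from these samples one filter function per triple, supported in $[N_0,N)$, such that*
$$(x^{\rm f},u^{\rm f})=\Psi\mathcal A^jE^kb_p,$$
*where $\Psi$ is nonsingular and is the same for the whole list.*

*Proof.* For $0\le p\le m$ and $0\le k\le\nu$, the vector $E^kw_{p\nu}=(\chi_{p\nu+k},\mu_{p\nu})$ is known. For each $p$, these $\nu+1$ vectors satisfy a nontrivial linear relation. Multiplying it by powers of $E$ gives a recursion that determines $E^kw_{p\nu}$ for all $k\ge0$. As $b_p=w_{p\nu}-E^\nu w_{(p-1)\nu}$, all $E^kb_p$ are determined. By (5), so are all future vectors $w_k$.

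The vectors $w_{N_0},\dots,w_{N-1}$ are precisely $E^kw_{N_0+p\nu}$ for $0\le k<\nu$ and $0\le p\le m$. Their span is $E$-invariant by the Cayley–Hamilton theorem. It therefore contains every $b_p$, and hence $\mathcal V$. Thus, for each triple, we can compute coefficients $f_t$ with
$$\sum_{t=N_0}^{N-1}f_tw_t=E^kb_p.$$

Next, compute a nonzero polynomial $P$ with $P(E)b_p=0$ for all $p$. Since $P(E)$ commutes with $\mathcal A$, (6) gives $P(E)=0$. Choose $\alpha\in\mathbb R$ such that $e^\alpha$ exceeds the modulus of every root of $P$. Then every eigenvalue of $\mathcal A$ has real part less than $\alpha$.

Choose an integer $r$ with $r\ge j+3$ for all $j$ in the list. Let $\phi$ be the $r$-fold convolution of the indicator function of $[0,1/r)$, and put $\psi(\tau):=e^{-\alpha\tau}\phi(\tau)$. Then $\psi\in C^{r-2}(\mathbb R)$ is supported in $[0,1]$, and
$$\int_0^1\psi(\tau)e^{\lambda\tau}d\tau=\Big(\frac{e^{(\lambda-\alpha)/r}-1}{\lambda-\alpha}\Big)^r.$$
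This function can vanish only if $\operatorname{Re}\lambda=\alpha$. Hence $\Psi:=\int_0^1\psi(\tau)e^{\mathcal A\tau}d\tau$ is nonsingular.

Finally, set $g(t+\tau):=(-1)^jf_t\psi^{(j)}(\tau)$ for integers $N_0\le t<N$ and $\tau\in[0,1)$, and $g:=0$ elsewhere. By (5) and $j$ integrations by parts,
$$\int_0^Ngw=\Psi\mathcal A^j\sum_tf_tw_t=\Psi\mathcal A^jE^kb_p.\qquad\square$$

**Remark 1.** Nonnegativity of the window does not by itself make $\Psi$ nonsingular. This is asserted in [1, Lemma 3], but the proof there covers only real eigenvalues. For the polynomial window used in [1],
$$\int_0^1\tau^2(1-\tau)^2e^{2i\vartheta\tau}d\tau=e^{i\vartheta}\,\frac{(3-\vartheta^2)\sin\vartheta-3\vartheta\cos\vartheta}{2\vartheta^5}.$$
The numerator changes sign, and so has a zero $\vartheta$, in $(3\pi/2,2\pi)$. If $n=2$ and $A$ has eigenvalues $\pm2i\vartheta$, then $T=1$ is non-pathological. Yet $\int_0^1\tau^2(1-\tau)^2e^{\mathcal A\tau}d\tau$ has rank $m$, so by (5) the shifts of this window fail (2) for all input values $\mu_k$.

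Theorem 1 of [1] thus also requires that the transform of the window be nonzero on the spectrum of $A$. An analogous condition is known for hold functions [14]. For the low-pass and Laguerre filters of [1], this requirement follows from non-pathological sampling.

### 4.2 Selection of the filtered samples

By Lemma 1, it remains to choose, from the samples, a short list of vectors $\mathcal A^jE^kb_p$ that spans $\mathbb R^\nu$. Order the triples $(j,k,p)$ lexicographically, which is a well-ordering. Call a triple *essential* if its vector is not in the span of the vectors of the preceding triples. The samples determine $\delta$ and the essential triples with $j=0$. Hence they determine the sets
$$\mathcal I_j:=\{(k,p):(0,k,p)\text{ is essential and }j(k+1)\le\delta\},$$
which satisfy
$$|\mathcal I_0|=\nu-\delta,\qquad|\mathcal I_j|\le\min\{\nu-\delta,\ m\lfloor\delta/j\rfloor\}\quad(j\ge1).\tag{7}$$
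Let $\mathcal V_J:=\mathcal V+\mathcal A\mathcal V+\dots+\mathcal A^{J-1}\mathcal V$.

**Lemma 2.** *The vectors $\mathcal A^jE^kb_p$ with $j<J$ and $(k,p)\in\mathcal I_j$ span $\mathcal V_J$.*

*Proof.* The vectors of the essential triples are linearly independent, and those with $j<J$ span $\mathcal V_J$. In particular, at most $\delta$ essential triples have $j\ge1$.

If $(j,k,p)$ is not essential, multiplying its linear relation by $\mathcal A$ or $E$ shows that neither $(j+1,k,p)$ nor $(j,k+1,p)$ is essential. So if $(j,k,p)$ is essential, then so is every $(j',k',p)$ with $j'\le j$ and $k'\le k$. These include $(0,k,p)$, as well as $j(k+1)$ triples with $j'\ge1$. Hence $(k,p)\in\mathcal I_j$. $\square$

The next lemma tells us where the list can be cut off.

**Lemma 3.** *The following statements hold.*

*(a) $\mathcal V_{\delta+1}=\mathbb R^\nu$.*

*(b) If $K$ is a positive integer and all eigenvalues of $A$ satisfy $|\operatorname{Im}\lambda|<K\pi$, then $\mathcal V_K=\mathbb R^\nu$.*

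*(c) $\mathcal V_m+\operatorname{span}\{\mathcal A^jb_p:0\le j<2\delta,\ 1\le p\le m\}=\mathbb R^\nu$.*

*Proof.* (a) The set $\mathcal I_j$ is empty for $j>\delta$. The claim follows from Lemma 2 and (6).

(b) For each eigenvalue $\rho$ of $E$, at most $K$ distinct eigenvalues of $\mathcal A$ satisfy $e^\lambda=\rho$. List them as $\lambda_1(\rho),\dots,\lambda_K(\rho)$, with repetitions if necessary. Let $L_r$ be the logarithm of $E$ defined by the branch that takes the value $\lambda_r(\rho)$ at each $\rho$. It is a complex polynomial in $E$, and it equals $\mathcal A$ on the generalized eigenspace of $\mathcal A$ for $\lambda_r(\rho)$. Therefore
$$\prod_{r=1}^K(\mathcal A-L_r)=0.$$
Expanding and taking real parts gives $\mathcal A^K\mathcal V\subseteq\mathcal V_K$. So $\mathcal V_K$ is $\mathcal A$-invariant, and (6) applies.

(c) Suppose that a row vector $z\ne0$ annihilates the left-hand side. Define the complex spaces
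$$Z:=\operatorname{span}\{z\mathcal A^j:j\ge0\},\qquad Y:=\operatorname{span}\{z\mathcal A^jE^k:j<m,\ k\ge0\}\subseteq Z.$$
Since $Y$ annihilates $\mathcal V$, we have $\dim Y\le\delta$.

By the Chinese remainder theorem, $Z\cong\bigoplus_\lambda\mathbb C[\epsilon]/(\epsilon^{n_\lambda})$ over distinct $\lambda$. Here $z$ corresponds to $(1,\dots,1)$, while $\mathcal A$ acts as $\lambda+\epsilon$ and $E$ as $e^\lambda e^\epsilon$. Group the summands according to the value of $e^\lambda$. In each group, mark the $m$ largest summands, or all of them if there are fewer. Let $\sigma$ be the total dimension of the marked summands.

By Hermite interpolation, a polynomial in $E$ can act as any prescribed power series in $\epsilon$, chosen independently for each group. For a group with $m'\le m$ marked summands, the Vandermonde matrix $\big((\lambda+\epsilon)^j\big)$, with $\lambda$ marked and $j<m'$, is invertible over the power series. Hence $Y$ projects onto the sum of the marked summands, and $\sigma\le\delta$.

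Now regard the vectors of $\mathcal V$ as functionals on $Z$. They span a subspace of $Z^*$ generated under $E$ by $m$ elements. The Jordan blocks of $E$ on $Z^*$ have sizes $n_\lambda$ and eigenvalues $e^\lambda$. An invariant subspace with $m$ generators has at most $m$ blocks per eigenvalue, whose sizes are bounded by those of the $m$ largest blocks. So this subspace has dimension at most $\sigma$. Its annihilator in $Z$ has dimension at most $\delta$, whence $\dim Z\le2\delta$.

It follows that the vectors $z\mathcal A^j$ with $j<2\delta$ span $Z$. Then $z\mathcal A^jb_p=0$ for all $j$ and $p$, contradicting (6). $\square$

**Proposition 1.** *The following upper bounds hold.*

*(a) $M^*(\Sigma_{\rm all})\le m(n+1)$, and $M^*(\Sigma_{\rm all})\le mn+1$ if $n$ is odd.*

*(b) For $m\ge2$, $M^*(\Sigma_d)\le F(d)+2md$. If also $d<m$, then $M^*(\Sigma_d)\le F(d)$.*

*(c) $M^*(\Sigma^\Omega)\le\gamma_{m,K}(n+m)$, where $K=\lceil\Omega T/\pi\rceil$.*

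*Proof.* (a) The first bound follows from Lemma 1 and (6).

If $n$ is odd, $A$ has a real eigenvalue $\lambda$ with a left eigenvector $\xi^\top$. By controllability, $\xi^\top B_T=(\int_0^1e^{\lambda t}dt)\,\xi^\top B\ne0$. Since $Eb_p=(B_Te_p,e_p)$ is known, the design can find $p_0$ with $B_Te_{p_0}\ne0$, and so $Be_{p_0}\ne0$. Select $\mathcal A^nb_{p_0}$ and all $\mathcal A^jb_p$ with $j<n$.

If $\operatorname{rank}B=1$, then $(A,Be_{p_0})$ is controllable, so these $mn+1$ vectors span $\mathbb R^\nu$. If $\operatorname{rank}B\ge2$, then $[B\ \cdots\ A^{n-2}B]$ already has rank $n$, because each new block increases the rank until it reaches $n$. So the vectors span in this case too.

(b) If $\delta\le d<m$, use Lemma 2 with $J=m$. By Lemma 3(a) and (7), this gives a spanning list of length at most $F(\delta)$. In general, append the at most $2m\delta$ vectors of Lemma 3(c). Both bounds follow because $F$ is increasing.

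(c) Use Lemma 2 with $J=K$, and Lemma 3(b). Put $a:=m\delta/(\nu-\delta)$, so that $\nu-\delta=\nu m/(m+a)$. By (7), the list has length at most
$$\nu\,\frac{m}{m+a}\Big(1+\sum_{j=1}^{K-1}\min\{1,a/j\}\Big).$$
As a function of $a\ge0$, this is a ratio of affine functions between consecutive integers, and it decreases for $a\ge K-1$. Its maximum is therefore $\nu\gamma_{m,K}$. $\square$

## 5 Minimum number of filtered samples

For the lower bounds, we construct families of systems that the samples cannot distinguish. A design must use the same input and filters for every member of such a family.

### 5.1 Systems with identical samples

Let $(S_\lambda)_{\lambda\in\mathbb C}$ be subspaces of $\mathbb C^{1\times m}$, only finitely many nonzero, with $S_{\bar\lambda}=\overline{S_\lambda}$. Choose bases of these spaces, real for real $\lambda$ and conjugate for conjugate $\lambda$. For each basis row $h$ of $S_\lambda$, introduce a mode $\dot z=\lambda z+hu$. Passing to real and imaginary parts gives a real system of order $\sum_\lambda\dim S_\lambda$, which is controllable by the Hautus test. We call it a *modal system*, and always start it at $x_0=0$.

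Write $u_\lambda(t):=\int_0^te^{\lambda(t-\tau)}u(\tau)d\tau$. Real vectors $\xi$ correspond linearly and bijectively to families $h_\lambda\in S_\lambda$ with $h_{\bar\lambda}=\bar h_\lambda$, in such a way that
$$\xi^\top x=\sum_\lambda h_\lambda u_\lambda.\tag{8}$$
The *profile* of a modal system is the family of subspaces $S^\rho:=\sum_{\lambda:\,e^\lambda=\rho}S_\lambda$. The system is *stable* if its eigenvalues have negative real parts.

**Lemma 4.** *A stable modal system of order $n$ has defect $n-\sum_\rho\dim S^\rho$. In suitable state coordinates, all stable modal systems with the same order and profile produce the same samples for every input sequence.*

*Proof.* For $\rho=e^\lambda$ and integer $k$,
$$u_\lambda(k)=\frac{e^\lambda-1}{\lambda}\,\zeta_\rho(k),\qquad\zeta_\rho(k):=\sum_{t=0}^{k-1}\rho^{k-1-t}\mu_t.\tag{9}$$
The scalar factor is nonzero by stability.

Consider the linear map that sends $\xi$ to the input-output map $(\mu_k)\mapsto(\xi^\top\chi_k)$. Its kernel has dimension $\delta$. By (8) and (9), its image consists of the maps $\sum_\rho h^\rho\zeta_\rho$ with $h^\rho\in S^\rho$ and $h^{\bar\rho}=\overline{h^\rho}$. The image thus depends only on the profile. It has real dimension $\sum_\rho\dim S^\rho$, because the sequences $(\rho^k)$ are linearly independent. This proves the first claim.

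Fix a basis of the image. For each system, use preimages of this basis as the first state coordinates, and a basis of the kernel as the remaining ones. In these coordinates the samples agree. $\square$

### 5.2 A dimension bound

We recall a result on spaces of matrices of bounded rank.

**Lemma 5** (Flanders [12]). *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $K\le m$. An $\mathbb F$-linear subspace of $\mathbb F^{K\times m}$ whose elements all have rank at most $r$ has dimension at most $mr$.*

Fix a modal system $(S^0_\lambda)$ of order $n_0\ge0$ with state $x^0$, called the *base*. Fix also disjoint sets $\Lambda_1,\dots,\Lambda_q$ of $K$ complex numbers each, containing no eigenvalue of the base. We allow two cases:

- every $\Lambda_s$ is symmetric, in which case we put $c:=1$;
- the $2q$ sets $\Lambda_s,\overline{\Lambda_s}$ are pairwise disjoint, in which case we put $c:=2$.

Let $W_s$ be the real vector space of complex $K\times m$ matrices $H_s$ with rows $h_\lambda$, $\lambda\in\Lambda_s$. If $c=1$, we impose $h_{\bar\lambda}=\bar h_\lambda$. If $c=2$, we use this relation to define $h_{\bar\lambda}$. In both cases, $\dim W_s=cKm$.

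To an element $\omega=(\xi^0,\eta,H_1,\dots,H_q)$ of
$$W:=\mathbb R^{n_0}\times\mathbb R^m\times W_1\times\dots\times W_q$$
we associate a signal and a weight:
$$y_\omega:=(\xi^0)^\top x^0+\eta^\top u+\sum_\lambda h_\lambda u_\lambda,\qquad\operatorname{wt}(\omega):=\sum_{s:\,H_s\ne0}(K-\operatorname{rank}H_s).$$
The first sum runs over the union of all $\Lambda_s$ and $\overline{\Lambda_s}$. A modal system *contains* $\omega$ if $S_\lambda\supseteq S^0_\lambda$ for all $\lambda$, and each row $h_\lambda$ lies in $S_\lambda$. By (8), we then have $y_\omega=\xi^\top x+\eta^\top u$, where $(\xi,\eta)\ne0$ if $\omega\ne0$.

**Proposition 2.** *Let $K\le m$, let $D\ge0$ be an integer, and let $\Sigma$ be invariant under changes of state coordinates. Suppose that $\Sigma$ includes a family of stable modal systems of order $n$ with a common profile, and that every $\omega\in W$ with $\operatorname{wt}(\omega)\le D$ is contained in a member of this family. Then*
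$$M^*(\Sigma)\ge n_0+m+cm\Big(q+\sum_{j=1}^{K-1}\min\{q,\lfloor D/j\rfloor\}\Big).\tag{10}$$

*Proof.* Consider an informative design with $M$ filters. In the coordinates of Lemma 4, induction on time shows that it chooses the same input, stopping time and filters for all members of the family. Let $\mathcal N$ be the kernel of the linear map
$$W\to\mathbb R^M,\qquad\omega\mapsto\Big(\int_0^Ng_\ell\,y_\omega\,dt\Big)_{\ell=1}^M.$$
A system containing a nonzero $\omega\in\mathcal N$ violates (2). Therefore
$$\operatorname{wt}(\omega)>D\quad\text{for all }\omega\in\mathcal N\setminus\{0\}.\tag{11}$$

We first note that a real subspace of $W_s$ whose elements have rank at most $r$ has dimension at most $cmr$. If $c=1$, replace each conjugate pair of rows by its real and imaginary parts. This preserves rank, so Lemma 5 applies over $\mathbb R$. If $c=2$, the minors of order $r+1$ also vanish on the complex span of the subspace, so Lemma 5 applies over $\mathbb C$.

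For $Q\subseteq\{1,\dots,q\}$, let $\mathcal N_Q$ consist of the elements of $\mathcal N$ with $H_s=0$ for all $s\notin Q$. We claim that if $|Q|=t\ge1$, then some $s\in Q$ satisfies
$$\dim\mathcal N_Q-\dim\mathcal N_{Q\setminus\{s\}}\le cm\max\{0,\,K-1-\lfloor D/t\rfloor\}.\tag{12}$$

This is clear if $\mathcal N_Q=\{0\}$. Otherwise, let $r_s$ be the largest rank of $H_s$ over $\mathcal N_Q$. Each $r_s$ is attained outside a proper algebraic subset of $\mathcal N_Q$, so one nonzero element attains all of them. By (11),
$$\sum_{s\in Q}(K-r_s)>D.$$
Hence $r_s\le K-1-\lfloor D/t\rfloor$ for some $s\in Q$. The projection of $\mathcal N_Q$ to $W_s$ has kernel $\mathcal N_{Q\setminus\{s\}}$, and its image has dimension at most $cmr_s$. This proves (12).

Starting from $Q=\{1,\dots,q\}$, remove one index at a time using (12). Since $\mathcal N_\emptyset=\{0\}$ by (11), we obtain
$$M\ge\dim W-\dim\mathcal N\ge n_0+m+cm\sum_{t=1}^q\min\{K,\,1+\lfloor D/t\rfloor\}.$$
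The last sum counts the pairs $(t,j)$ with $1\le t\le q$, $0\le j<K$ and $tj\le D$. Counting them by $j$ gives (10). $\square$

### 5.3 Main results

We begin with Problem 1, for which a direct dimension count suffices.

**Theorem 1.** *For all $n,m\ge1$ and $T>0$, the minimum number of filters of a sample-based design that is informative for all controllable systems is*
$$M^*(\Sigma_{\rm all})=n+m+2(m-1)\lfloor n/2\rfloor.$$

*Proof.* The right-hand side equals $m(n+1)$ for even $n$ and $mn+1$ for odd $n$. The upper bound is thus Proposition 1(a).

For the lower bound, let $q:=\lfloor n/2\rfloor$. Consider the systems
$$\dot z_s=2\pi is\,z_s+h_su,\qquad s=1,\dots,q,$$
with nonzero rows $h_s\in\mathbb C^{1\times m}$ and real state coordinates $\operatorname{Re}z_s,\operatorname{Im}z_s$. If $n$ is odd, append the state $\dot x_n=-x_n+e_1^\top u$. All these systems are controllable. Started at zero, they satisfy $z_s(k)=0$ at every integer $k$, by (9). So they produce identical samples, and a design chooses the same input and filters for all of them.

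Consider the signals
$$\eta^\top u+\kappa x_n+\sum_{s=1}^q\operatorname{Re}(h_s'u_{2\pi is}),\qquad\eta\in\mathbb R^m,\ \kappa\in\mathbb R,\ h'_s\in\mathbb C^{1\times m},$$
where the term $\kappa x_n$ is present only for odd $n$. They depend linearly on $m+(n-2q)+2qm$ real parameters. If $M$ is smaller than this number, some nonzero parameter vector gives a signal annihilated by all $M$ filters.

Choose $h_s=h_s'$ whenever $h_s'\ne0$, and any nonzero $h_s$ otherwise. For the resulting system, the annihilated signal is $\xi^\top x+\eta^\top u$ with $(\xi,\eta)\ne0$. Hence (2) fails. $\square$

The next two theorems address Problem 2.

**Theorem 2.** *Let $m\ge2$, $d\ge1$ and $n\ge d(m+1)+2$. Then*
$$F(d)\le M^*(\Sigma_d)\le F(d)+2md.$$
*If in addition $d<m$, then*
$$M^*(\Sigma_d)=n+m-d+m\sum_{j=1}^d\Big\lfloor\frac dj\Big\rfloor.$$

*Proof.* By Proposition 1(b), it suffices to prove $M^*(\Sigma_d)\ge F(d)$. We apply Proposition 2 with
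$$c=1,\qquad K=m,\qquad q=D=d,\qquad n_0=n-d(m+1)\ge2.$$

Let $\Lambda_s$ be a symmetric subset of $-s+2\pi i\mathbb Z$ with $m$ elements. Put $\beta:=-d-1$. The base has $S^0_{\beta\pm2\pi i}=\operatorname{span}(e_1^\top\pm ie_2^\top)$, and $S^0_\lambda=\operatorname{span}(e_1^\top)$ at $n_0-2$ distinct real points $\lambda<\beta$.

The common profile is that of the base, together with $S^\rho=\mathbb C^{1\times m}$ for $\rho=e^{-1},\dots,e^{-d}$. By Lemma 4, every stable modal system of order $n$ with this profile has defect $n-n_0-dm=d$.

Let $\operatorname{wt}(\omega)\le d$. Start with the base, and put $S_\lambda=\operatorname{span}(h_\lambda)$ for $\lambda\in\Lambda_s$. For each $s$, add to $S_{-s}$ a complement of the row space of $H_s$ that is spanned by real vectors. The resulting system contains $\omega$ and has the required profile. Its order is at most
$$n_0+dm+\operatorname{wt}(\omega)\le n.$$

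To reach order $n$, put $S_\lambda=\operatorname{span}(e_1^\top)$ on a symmetric subset of $\beta+2\pi i(\mathbb Z\setminus\{\pm1\})$ of the necessary size. Such subsets exist in every size. The profile does not change, since its subspace at $e^\beta$ is $\operatorname{span}(e_1^\top,e_2^\top)$.

Now (10) gives
$$M^*(\Sigma_d)\ge n_0+m+md+m\sum_{j=1}^{m-1}\lfloor d/j\rfloor=F(d).\qquad\square$$

Estimating the harmonic sum in (3) shows that, under the hypotheses of Theorem 2,
$$M^*(\Sigma_d)=n+m+md\ln\min\{m,d\}+O(md),$$
with an absolute implied constant.

**Theorem 3.** *Let $\Omega>0$ and suppose that $K:=\lceil\Omega T/\pi\rceil\le m$. Then*
$$\gamma_{m,K}(n+m)-7m(K-1)\le M^*(\Sigma^\Omega)\le\gamma_{m,K}(n+m).$$

*Proof.* The upper bound is Proposition 1(c). For $K=1$ we have $\gamma_{m,1}=1$, and the lower bound is trivial. Let $K\ge2$, write $\gamma:=\gamma_{m,K}$, and let $a$ attain the maximum in (4). We apply Proposition 2 with
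$$c=2,\qquad q=\Big\lfloor\frac{n}{2(m+a)}\Big\rfloor,\qquad D=aq,\qquad n_0=n-2q(m+a)<4m.$$

Choose $\theta\in(0,\pi)$ with $\theta+(K-1)\pi<\Omega$, and set
$$\Lambda_s:=\{-s+i\theta+i\pi(K+1-2r):r=1,\dots,K\}.$$
The elements of $\Lambda_s$ satisfy $|\operatorname{Im}\lambda|<\Omega$ and have a common exponential $\rho_s$, which is not real. The base has $n_0$ distinct negative real eigenvalues, each with the row $e_1^\top$. The common profile is that of the base, together with $\mathbb C^{1\times m}$ at every $\rho_s$ and $\bar\rho_s$.

Let $\operatorname{wt}(\omega)\le aq$. Put $S_\lambda=\operatorname{span}(h_\lambda)$ for $\lambda\in\Lambda_s$. For each $s$, add a complement of the row space of $H_s$ to one of these spaces. Their dimensions, summed over $\Lambda_1\cup\dots\cup\Lambda_q$, total at most $q(m+a)$. Since $m+a\le Km$, we can enlarge the spaces until the total is exactly $q(m+a)$. Adjoining their conjugates and the base gives a stable system in $\Sigma^\Omega$ of order $n$, which has the required profile and contains $\omega$.

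Removing the floors in (10) costs at most $2m(K-1)$. Therefore
$$\begin{aligned}M^*(\Sigma^\Omega)&\ge n_0+m+\gamma\,(n-n_0)-2m(K-1)\\&=\gamma\,(n+m)-(\gamma-1)(n_0+m)-2m(K-1).\end{aligned}$$
The claim follows from $\gamma\le K$ and $n_0+m<5m$. $\square$

In particular, $\gamma_{m,2}=2m/(m+1)$. For $K>m$, monotonicity in $\Omega$ places $M^*(\Sigma^\Omega)$ between $\gamma_{m,m}(n+m)-7m(m-1)$ and $m(n+1)$. This determines the growth rate in $n$ within a factor of two.

**Remark 2.** The lower bounds rely on the design observing only the samples, as the design in [1] does. They do not cover rules that read filtered data, or the state between sampling instants, before making further choices. They also concern the rank condition (2), and not identification by other, nonlinear means.

## 6 Numerical example

The smallest case in which $n+m$ filters do not suffice is $n=m=2$. Let $T=1$, $x_0=0$ and
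$$A=\begin{bmatrix}0&-2\pi\\2\pi&0\end{bmatrix}.$$
Every nonzero $B$, with rows $B_1$ and $B_2$, gives a controllable system whose samples are all zero. Between the samples,
$$x_1(k+\tau)=\frac{\sin(2\pi\tau)B_1-(1-\cos2\pi\tau)B_2}{2\pi}\,\mu_k.$$
The signal $x_1+\eta^\top u$ depends linearly on the six entries of $B$ and $\eta$. Any five filters therefore annihilate it for some $(B,\eta)\ne0$. If $B\ne0$, this system violates (2). If $B=0$, the filtered inputs are already rank deficient. So six filters are needed, in agreement with Theorem 1.

For $n=30$ and $m=5$, Proposition 1(b) and Theorems 1 and 2 give the following exact values.

| Prior knowledge | $\delta=0$ | $\delta\le1$ | $\delta\le2$ | $\delta\le3$ | $\delta\le4$ | controllability only |
|---|---|---|---|---|---|---|
| Filtered samples | 35 | 39 | 48 | 57 | 71 | 155 |

## 7 Conclusion

We have quantified the role of non-pathological sampling in experiment design with filtered data. For deterministic sample-based designs, the assumption can be removed, but the worst-case number of filtered samples then rises by exactly $2(m-1)\lfloor n/2\rfloor$. Prior bounds on the defect or the bandwidth give intermediate costs, described by Theorems 2 and 3.

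Our designs minimize the number of filtered samples rather than the duration, and they run for $2(m+1)(n+m)$ sampling periods. We have not determined the exact value for $d\ge m$, the exact rate for $K>m$, or the minimum when the filters must be fixed before the experiment.

## References

[1] J. Wang, S. Baldi, and H. J. van Waarde. Online experiment design for continuous-time systems using generalized filtering. arXiv:2511.09386, 2025.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4):325–329, 2005.

[3] A. Shakouri, H. J. van Waarde, and M. K. Camlibel. A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs. arXiv:2503.12489, 2025.

[4] H. J. van Waarde. Beyond persistent excitation: Online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6:319–324, 2021.

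[5] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda. The shortest experiment for linear system identification. *Systems & Control Letters*, 197:106045, 2025.

[6] V. G. Lopez and M. A. Müller. On a continuous-time version of Willems' lemma. In *IEEE Conference on Decision and Control*, 2022.

[7] A. Ulusarslan, N. Kilbertus, and N. Schneider. Limits of learning linear dynamics from experiments. arXiv:2605.12010, 2026.

[8] T. Chen and B. A. Francis. *Optimal Sampled-Data Control Systems*. Springer, 1995.

[9] Z. Yue et al. Systems aliasing in dynamic network reconstruction: Issues on low sampling frequencies. arXiv:1605.08590, 2016.

[10] H. A. Preisig and D. W. T. Rippin. Theory and application of the modulating function method, Part I. *Computers & Chemical Engineering*, 17(1):1–16, 1993.

[11] T. Sauer. Prony's method in several variables: Symbolic solutions by universal interpolation. arXiv:1603.03944, 2016.

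[12] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16, 1962.

[13] R. C. Singleton. Maximum distance $q$-nary codes. *IEEE Transactions on Information Theory*, 10(2):116–118, 1964.

[14] R. H. Middleton and J. S. Freudenberg. Non-pathological sampling for generalized sampled-data hold functions. *Automatica*, 31(2):315–319, 1995.
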